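# Local Search and the Approximation Threshold of the Maximum Spectral Subgraph Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum spectral subgraph problem asks for a subgraph with as many edges as possible and spectral radius at most $\lambda$. It models the protection of a network against an epidemic by the removal of links. Bazgan, Beaujean and Gourdin gave a randomized $O(\log^2 n)$-approximation algorithm for graphs on $n$ nodes and left the hardness of approximation open.

We give a deterministic polynomial-time algorithm with approximation ratio $\min\{2,\,1+O(1/\lambda)\}$ for every rational $\lambda\ge 1$. It combines two local searches, one guided by the resolvent of the adjacency matrix and the other by products of degrees. We also prove that, for an absolute constant $c>0$ and every sufficiently large fixed rational $\lambda$, approximation within $1+c/\lambda$ is NP-hard. Unless P = NP, the best polynomial-time ratio is therefore $1+\Theta(1/\lambda)$ as $\lambda$ grows.

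**Keywords:** Approximation algorithm · Local search · Hardness of approximation · Spectral graph theory

## 1 Introduction

In standard Markovian models, an epidemic on a network dies out quickly once the spectral radius of the network is below a threshold determined by the disease [6,10]. An operator who can switch links off may thus stop an infection without knowing how it works, and would like to keep as many links as possible while doing so. Bazgan, Beaujean and Gourdin [3] formalized this task as follows. We write $\lambda_1(G)$ for the largest eigenvalue of the adjacency matrix of $G$.

**Definition 1.** Maximum spectral subgraph problem (MSSP)

*Input:* a simple undirected graph $G=(V,E)$ and a rational number $\lambda$ with $1\le\lambda<\lambda_1(G)$.

*Output:* a subgraph $H=(V,E')$ with $\lambda_1(H)\le\lambda$ and $|E'|$ as large as possible.

An algorithm is an $r$-approximation if it returns a feasible subgraph with at least a fraction $1/r$ of the optimal number of edges.

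### 1.1 Related Work

The closest work is [3]. It rounds a semidefinite relaxation at random and obtains the ratio $O(\log n)$ for $\lambda\ge\log n$, where $n=|V|$. It also shows that a maximum matching is an $O(\lambda^2)$-approximation, which gives $O(\log^2 n)$ for all $\lambda$. We know of no better published guarantee. The authors ask for improved ratios, for a deterministic algorithm, and for an inapproximability result.

Van Mieghem et al. [12] proved that the underlying decision problem is NP-hard. They also studied heuristics that delete edges according to the product of the degrees, or of the eigenvector entries, of their ends. Saha et al. [11] considered the objective of minimizing the number of deleted edges. They gave an $O(\log n)$-approximation that may exceed the threshold by a factor arbitrarily close to $1$, and showed that the heuristics of [12] can do badly for that objective. Local edge operations have also been used to steer the spectrum of a network by Preciado, Zavlanos and Jadbabaie [9].

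Our algorithms use several known ideas. Local search on an auxiliary objective is the non-oblivious local search of Khanna et al. [8]. Resolvents serve as barriers for eigenvalues in the work of Batson, Spielman and Srivastava [2], and the node scores that arise from our barrier are weighted Katz centralities [7]. The bound on the spectral radius in terms of degree products appears in Berman and Zhang [4].

We prove the following two results.

**Theorem 1.** *(Approximation) MSSP has a deterministic polynomial-time approximation algorithm with ratio $\min\{2,\ 1+2800/\lambda\}$.*

**Theorem 2.** *(Hardness) There are absolute constants $c>0$ and $\lambda_0$ such that, for every fixed rational $\lambda\ge\lambda_0$, MSSP with bound $\lambda$ has no polynomial-time $(1+c/\lambda)$-approximation algorithm unless P = NP.*

In Theorem 1 the number $\lambda$ is part of the input and the spectral constraint is met exactly. In the range $\lambda\ge\log n$, the ratio $O(\log n)$ of [3] becomes $1+O(1/\log n)$. We have not optimized the constants.

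Section 2 collects the facts we need. Section 3 presents the resolvent local search, and Sect. 4 proves its ratio for large $\lambda$. Section 5 gives the factor 2 for all $\lambda$ and completes the proof of Theorem 1. Section 6 proves Theorem 2, and Sect. 7 lists open questions.

## 2 Preliminaries

All subgraphs of $G$ have node set $V$. For a subgraph $H$ we write $|H|$ for its number of edges, $A_H$ for its adjacency matrix, $\Gamma(v)$ for the neighbors of $v$ in $H$, and $d_v=|\Gamma(v)|$. We put $m=|E|$ and $t_+=\max\{t,0\}$. An optimal solution is denoted by $H^*$. Note that $\lambda<\lambda_1(G)<n$.

The next three facts are standard (see e.g. [5]).

*Property 1.* (General bounds) Deleting edges does not increase $\lambda_1$, and adding one edge increases it by at most $1$. Every degree of $H$ is at most $\lambda_1(H)^2$.

*Property 2.* (Collatz–Wielandt bound) Let $H$ have at least one edge. If $x_v>0$ and $\sum_{u\in\Gamma(v)}x_u\le\mu x_v$ for every non-isolated node $v$, then $\lambda_1(H)\le\mu$.

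*Property 3.* (Test vectors) If $\lambda_1(H)\le\lambda$, then $y^TA_Hy\le\lambda\|y\|^2$ for every $y\in\mathbb R^V$. Equivalently,
$$|H|\le\frac12\sum_{v\in V}y_v^2+\sum_{uv\in H}\Big(1-\frac{y_uy_v}{\lambda}\Big).\tag{1}$$

Both of our approximation guarantees come from applying (1) to an optimal solution, with a vector $y$ built from the output of the algorithm.

### 2.1 Computational Complexity

Let $\alpha(F)$ be the independence number of a graph $F$. Our reduction starts from the following consequence of the APX-completeness theorem of Alimonti and Kann.

**Theorem.** [1] *(Independent sets in degree three) There is $\gamma\in(0,1)$ such that, unless P = NP, no polynomial-time algorithm finds an independent set of size at least $(1-\gamma)\alpha(F)$ in every graph $F$ of maximum degree at most $3$.*

## 3 Local Search with a Resolvent Potential

In this section and the next we assume $\lambda\ge1400$ and put $\varepsilon=1/\lambda$.

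Call a subgraph $H$ *admissible* if $\lambda_1(H)<\lambda$. In that case $M=I-\varepsilon A_H$ is positive definite. Its inverse $R=\sum_{k\ge0}(\varepsilon A_H)^k$ has nonnegative entries and operator norm $\|R\|=\lambda/(\lambda-\lambda_1(H))$. Define
$$b_v=4\varepsilon\sqrt{d_v},\qquad x=Rb,\qquad \Psi(H)=\tfrac12\,b^TRb,\qquad \Phi(H)=|H|-\Psi(H).$$
The potential $\Phi$ rewards edges, while the penalty $\Psi$ keeps the spectral radius away from $\lambda$.

A *move at a node $v$* adds an edge $vu\in E\setminus H$, or deletes an edge $vw\in H$, or does both.

**Algorithm 1.** RESOLVENT LOCAL SEARCH

> **Input:** $G=(V,E)$ and $1400\le\lambda<\lambda_1(G)$.
>
> $H\leftarrow(V,\emptyset)$
>
> **while** some move yields an admissible $H'$ for which $\Phi(H')-\Phi(H)$, computed to within $\varepsilon/4$, exceeds $\varepsilon/2$ **do** $H\leftarrow H'$
>
> **return** $H$

**Theorem 3.** *(Large spectral bounds) For $\lambda\ge1400$, Algorithm 1 runs in polynomial time and returns a subgraph $H$ with $\lambda_1(H)<\lambda$ and $|H|\ge(1-1400/\lambda)\,|H^*|$.*

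We deal with the running time first. The potential starts at $0$, never exceeds $m$, and grows by at least $\varepsilon/4$ in each iteration. So there are at most $4\lambda m$ iterations, each examining polynomially many moves. Admissibility can be tested, and $R$ computed, in exact rational arithmetic in polynomial time. It then suffices to compute the square roots in $b$ to polynomially many bits.

From now on $H$ is the output of Algorithm 1, and $d,b,x,M,R$ and $A=A_H$ refer to it. The stopping rule gives
$$|H'|-|H|\le\Psi(H')-\Psi(H)+\varepsilon\tag{2}$$
for every admissible $H'$ obtained from $H$ by one move. Put
$$a_v=\varepsilon x_v,\qquad D_v=d_v+1.$$
The equation $Mx=b$ reads
$$x_v=b_v+\sum_{w\in\Gamma(v)}a_w.\tag{3}$$
In particular $x_v>0$ if $d_v\ge1$, and $x_v=0$ if $d_v=0$. We will often use the identity $x_va_u=x_ua_v$.

### 3.1 Distance to the Spectral Bound

**Lemma 1.** *We have $\lambda_1(H)\le\lambda-2$. Moreover $x_v\le2\sqrt{d_v}$ for every node $v$, and $x_va_w\le4$ for every edge $vw\in H$.*

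*Proof.* We may assume that $H$ has an edge. Let
$$\rho=\max_{v:\,d_v\ge1}\frac{x_v}{\sqrt{d_v}},\qquad S=\max_{vw\in H}x_va_w .$$
By (3), $(Ax)_v=\lambda x_v-4\sqrt{d_v}\le(\lambda-4/\rho)x_v$. Property 2 gives $\lambda_1(H)\le\lambda-4/\rho$. Hence $\|R\|\le\lambda\rho/4$, and the same bound holds for every entry of $R$. Multiplying (3) by $x_v/d_v$ at a node attaining $\rho$ gives
$$\rho^2\le4\varepsilon\rho+S.\tag{4}$$

Take an edge $uv\in H$ attaining $S$, with $x_u\ge x_v$. Let $H'=H-uv$, with corresponding matrices $A'$ and $R'$, and put $x'=R'b\ge0$. Deleting an edge only decreases the entries of $b$, and $R'$ is nonnegative, so $\Psi(H')\le\frac12b^Tx'$. The identity $R-R'=\varepsilon R(A-A')R'$ gives
$$x-x'=\varepsilon R(A-A')x'.$$
Coordinate $u$ of this equation shows that $x_u\le(1+\rho/4)(x'_u+x'_v)$. Its inner product with $b$ then shows that
$$2\big(\Psi(H)-\Psi(H')\big)\ge\varepsilon(x_ux'_v+x_vx'_u)\ge\varepsilon x_v(x'_u+x'_v)\ge\frac{S}{1+\rho/4}.$$
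By (2), $\Psi(H)-\Psi(H')\le1+\varepsilon$, so $S\le(1+\varepsilon)(2+\rho/2)$.

If $\rho\ge2$, substituting this in (4) and dividing by $\rho^2$ gives $1\le2\varepsilon+\frac34(1+\varepsilon)$, which is false. Thus $\rho<2$ and $S\le3(1+\varepsilon)\le4$. All three claims follow. □

### 3.2 The Cost of a Move

**Lemma 2.** *Consider a move at $v$ that adds $vu$, deletes $vw$, or both, and let $H'$ be the result. Set $a_u=D_u=0$ if no edge is added, and $a_w=D_w=0$ if no edge is deleted. With $\sigma=a_u-a_w$,*
$$|H'|-|H|\le x_v\sigma+\tfrac12\sigma^2+a_v^2+42\varepsilon+4\varepsilon\big(D_v\sigma^2+(D_u+D_w)a_v^2\big).\tag{5}$$

*Proof.* Primes refer to $H'$. By Lemma 1 and Property 1, $\lambda_1(H')\le\lambda-1$. So $H'$ is admissible and $\|R'\|\le\lambda$. Put
$$h=b'-b,\qquad f=\varepsilon(A'-A)x,\qquad g=b'-M'x=f+h.$$
These vectors are supported on the two or three nodes involved in the move. We have $f_v=\sigma$, and $f_u=a_v$, $f_w=-a_v$ when these nodes are present.

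Expanding $g^TR'g$ gives $\Psi(H')=b'^Tx-\frac12x^TM'x+\frac12g^TR'g$. Also $\Psi(H)=b^Tx-\frac12x^TMx$. Subtracting,
$$\Psi(H')-\Psi(H)=x_v\sigma+h^Tx+\tfrac12g^TR'g.\tag{6}$$

At most two degrees change, each by one. At such a node $i$,
$$h_i^2\le\frac{16\varepsilon^2}{d_i+d_i'}\le\frac{32\varepsilon^2}{D_i}.$$
If $h_i>0$ and $d_i\ge1$, then $h_i\le2\varepsilon/\sqrt{d_i}$, so $h_ix_i\le4\varepsilon$ by Lemma 1. If $d_i=0$, then $x_i=0$. Therefore $h^Tx\le8\varepsilon$.

For the last term of (6) we use $R'=I+\varepsilon A'+\varepsilon^2A'R'A'$. Since $g$ has at most three nonzero entries, $g^TA'g\le2\|g\|^2$ and $\|A'g\|^2\le3\sum_id_i'g_i^2$. With $\|R'\|\le\lambda$ and $d'_i\le D_i$, this gives
$$g^TR'g\le\sum_i(1+5\varepsilon D_i)\,g_i^2.$$
Now $g_i^2\le(1+\varepsilon)f_i^2+(1+\lambda)h_i^2$. The coefficient of $f_i^2$ satisfies $(1+5\varepsilon D_i)(1+\varepsilon)\le1+7\varepsilon D_i$. For each of the at most two nodes with $h_i\neq0$,
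$$(1+5\varepsilon D_i)(1+\lambda)h_i^2\le32\varepsilon(1+\varepsilon)(1+5\varepsilon)\le33\varepsilon.$$
Hence $\frac12g^TR'g\le\frac12\sum_i(1+7\varepsilon D_i)f_i^2+33\varepsilon$. Substituting in (6) and using (2) proves (5). □

## 4 Near-Optimality for Large Spectral Bounds

To first order, (5) says that an edge $uv$ costs $\varepsilon x_ux_v$, which suggests taking $y=x$ in (1). This is not enough. When $v$ has small degree and $u$ has degree of order $\lambda^2$, the term $\frac12\sigma^2$ in (5) can be of constant size. We therefore correct $x$ in two ways. First we inflate it slightly, to absorb the terms of (5) that involve degrees. Then we shift each squared coordinate by at most $2$, to account for $\frac12\sigma^2$.

### 4.1 Three Exchange Inequalities

Define
$$p_v=\sqrt{x_v^2+64\varepsilon D_v},\qquad q_v=\varepsilon p_v,\qquad \tau_v=1+32\varepsilon D_v.$$
Order the nodes by nondecreasing $p_v$, breaking ties arbitrarily, and orient each edge of $G$ from its earlier to its later end. Thus an arc $v\to u$ has $p_v\le p_u$. For an arc $v\to w$ of $H$, let
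$$\eta_{vw}=a_v^2+42\varepsilon+4\varepsilon\big(D_va_w^2+D_wa_v^2\big).$$

**Lemma 3.** *The sum of $\eta_{vw}$ over all arcs of $H$ is at most $174\varepsilon|H|$.*

*Proof.* Let $v\to w$ be an arc of $H$. By Lemma 1, $\min\{x_v,x_w\}^2\le4\lambda$. Since also $x_v^2\le p_w^2$, we get $x_v^2\le4\lambda+64\varepsilon D_w$. Property 1 gives $D_w\le(\lambda-2)^2+1\le\lambda^2$. So $x_v^2\le68\lambda$, that is, $a_v^2\le68\varepsilon$.

For a non-isolated node $v$, Lemma 1 and (3) give $\sum_{w\in\Gamma(v)}a_w^2\le(4/x_v)\,x_v=4$. The values $D_v$ of the non-isolated nodes sum to at most $4|H|$. The total is therefore at most $(68+42+4\cdot4\cdot4)\,\varepsilon|H|$. □

**Lemma 4.** *Inequality (7) holds for every arc $v\to u$ not in $H$, inequality (8) for every arc $v\to w$ of $H$, and inequality (9) for every two such arcs with the same tail $v$:*
$$x_vq_u+\tfrac12\tau_vq_u^2\ge1-43\varepsilon,\tag{7}$$
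$$x_va_w-\tfrac12a_w^2\le1+\eta_{vw},\tag{8}$$
$$x_v(a_w-q_u)_+\le2\eta_{vw}.\tag{9}$$

*Proof.* Inequality (8) is (5) for the deletion of $vw$.

For the other two, we first note that if $x_vq_u=a_vp_u\le4$, then
$$x_v(q_u-a_u)=a_v(p_u-x_u)\ge\frac{32\varepsilon D_ua_v}{p_u}\ge8\varepsilon D_ua_v^2.\tag{10}$$

Inequality (7) is clear if $x_vq_u\ge1$. Otherwise (10) holds, and $a_v^2\le\varepsilon p_ua_v\le\varepsilon$ because $x_v\le p_u$. Applying (5) to the addition of $vu$ gives
$$1\le x_va_u+4\varepsilon D_ua_v^2+\tfrac12(1+8\varepsilon D_v)a_u^2+43\varepsilon\le x_vq_u+\tfrac12\tau_vq_u^2+43\varepsilon.$$

For (9) we may assume $q_u<a_w$. Then $x_vq_u\le4$ by Lemma 1, so (10) holds. The number $\sigma=a_u-a_w$ lies in $[-a_w,0]$, and $a_w\le x_v$ by (3). Hence $x_v\sigma+\frac12\sigma^2\le\frac12x_v\sigma$ and $\sigma^2\le a_w^2$. Applying (5) to the exchange of $vw$ for $vu$ gives
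$$x_v(a_w-a_u)\le2\eta_{vw}+8\varepsilon D_ua_v^2\le2\eta_{vw}+x_v(q_u-a_u),$$
which is (9). □

### 4.2 The Test Vector

Let $O_v$ and $O_v^*$ be the sets of heads of the arcs leaving $v$ in $H$ and in $H^*$, respectively. Define $y_v\ge0$ by
$$y_v^2=\begin{cases}p_v^2+2&\text{if }|O_v^*|>|O_v|,\\ p_v^2&\text{if }|O_v^*|=|O_v|,\\ (p_v^2-2)_+&\text{if }|O_v^*|<|O_v|.\end{cases}$$
We compare the two solutions node by node through the quantity
$$T_v=\tfrac12(y_v^2-x_v^2)+\sum_{u\in O_v^*}(1-y_vq_u)-\sum_{w\in O_v}(1-x_va_w).$$

**Lemma 5.** *For every node $v$,*
$$T_v\le40\varepsilon D_v+86\varepsilon|O_v^*|+6\sum_{w\in O_v}\eta_{vw}.$$

*Proof.* We drop the index $v$, writing $x,y,D,\tau,O,O^*$ and $\eta_w$. Form as many disjoint pairs $(u,w)\in O^*\times O$ as possible, pairing each element of $O^*\cap O$ with itself. Every pair satisfies
$$x(a_w-q_u)_+\le2\eta_w.\tag{11}$$
This follows from (9) if $u\ne w$, and from $q_w\ge a_w$ if $u=w$. A pair contributes $xa_w-yq_u$ to $T_v$.

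*Case 1: $|O^*|=|O|$.* Here $y\ge x$ and every element is paired. By (11), $T_v\le32\varepsilon D+2\sum_{w\in O}\eta_w$.

*Case 2: $|O^*|>|O|$.* Here $y^2=x^2+2\tau$. Put $\delta=(y-x)/\tau=2/(x+y)$. Then
$$x\delta+\tfrac12\tau\delta^2=1,\qquad y\delta=1+\tfrac12\tau\delta^2\le2,\qquad\delta\le\sqrt2,\qquad y\ge x+\delta.$$
The function $t\mapsto xt+\frac12\tau t^2$ is increasing for $t\ge0$, and its value at $(1-43\varepsilon)\delta$ is at most $1-43\varepsilon$. So (7) gives
$$q_u\ge(1-43\varepsilon)\delta\ge\delta/2\qquad\text{for all }u\in O^*\setminus O.\tag{12}$$
Each unpaired $u\in O^*$ therefore contributes $1-yq_u\le-\frac12\tau\delta^2+86\varepsilon$. There is at least one such $u$.

A pair contributes at most $(x+\delta)(a_w-q_u)-\delta a_w$. If $a_w>q_u$, then $u\in O^*\setminus O$, and (12) and (3) give $\delta\le2q_u\le2a_w\le2x$. By (11), every pair thus contributes at most $6\eta_w-\delta a_w$.

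Finally, $\frac12(y^2-x^2)=\tau=32\varepsilon D+x\delta+\frac12\tau\delta^2$. Adding these bounds,
$$T_v\le32\varepsilon D+86\varepsilon|O^*|+6\sum_{w\in O}\eta_w+\delta\Big(x-\sum_{w\in O}a_w\Big).$$
By (3), the last bracket equals $b_v+\sum_{w\in\Gamma(v)\setminus O}a_w$. We have $\delta b_v\le6\varepsilon d_v$. Each $w\in\Gamma(v)\setminus O$ satisfies $x_w\le p_w\le p_v\le y$, so $\delta a_w\le\varepsilon\delta y\le2\varepsilon$. The last term is thus at most $8\varepsilon d_v$, as required.

*Case 3: $|O^*|<|O|$.* Put $\hat y=\sqrt{(x^2-2)_+}$ and $\delta=x-\hat y\ge0$. Then $\hat y\le y$ and $y^2\le\hat y^2+64\varepsilon D$. We claim that
$$\hat ya_w-1\le-\tfrac12\delta^2+2\eta_w\qquad\text{for all }w\in O.\tag{13}$$
If $x^2\le2$, then $\hat y=0$ and $\delta^2\le2$, so (13) holds. Otherwise $x\delta-\frac12\delta^2=1$ and $\hat y\delta=1-\frac12\delta^2$, so (13) says that $\hat y(a_w-\delta)\le2\eta_w$. This is clear if $a_w\le\delta$. If $a_w>\delta$, then (8) and $a_w\le x$ give
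$$\eta_w\ge xa_w-\tfrac12a_w^2-1=(a_w-\delta)\Big(x-\frac{a_w+\delta}{2}\Big)\ge\tfrac12(a_w-\delta)\hat y.$$
This proves (13).

By (11) and $\hat y\le x$, a pair contributes at most $\delta a_w+\hat y(a_w-q_u)\le\delta a_w+2\eta_w$. By (13), an unpaired $w\in O$ contributes $xa_w-1\le\delta a_w-\frac12\delta^2+2\eta_w$, and there is at least one such $w$. Also $\frac12(y^2-x^2)\le32\varepsilon D-x\delta+\frac12\delta^2$. Since $\sum_{w\in O}a_w\le x$, adding these bounds gives $T_v\le32\varepsilon D+2\sum_{w\in O}\eta_w$. □

### 4.3 Proof of Theorem 3

It remains to bound $|H^*|$. Let $W$ be the set of nodes incident with an edge of $H$ or $H^*$. Since $|H|\le|H^*|$,
$$\sum_{v\in W}D_v=2|H|+|W|\le6|H^*|.$$
Lemmas 3 and 5 give
$$\sum_{v\in W}T_v\le(40\cdot6+86+6\cdot174)\,\varepsilon|H^*|=1370\,\varepsilon|H^*|.$$

For every node $u$, the inequality $y_u^2\ge(p_u^2-2)_+$ implies $p_u-y_u\le\min\{\sqrt2,\,2/p_u\}$. For an arc $v\to u$ we also have $y_v\le p_v+\sqrt2\le p_u+\sqrt2$. Hence $y_v(p_u-y_u)\le4$, that is,
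$$\varepsilon y_vy_u\ge y_vq_u-4\varepsilon.$$
Apply (1) to $H^*$, with the vector that equals $y$ on $W$ and $0$ elsewhere:
$$\begin{aligned}|H^*|&\le4\varepsilon|H^*|+\sum_{v\in W}\Big(\tfrac12y_v^2+\sum_{u\in O_v^*}(1-y_vq_u)\Big)\\&=4\varepsilon|H^*|+\sum_{v\in W}T_v+\sum_{v\in W}\Big(\tfrac12x_v^2+\sum_{w\in O_v}(1-x_va_w)\Big).\end{aligned}$$
The last sum equals $|H|+\frac12x^TMx=|H|+\frac12b^Tx$. By Lemma 1, $b_vx_v\le8\varepsilon d_v$, so this is at most $|H|+8\varepsilon|H|$. Altogether $|H^*|\le|H|+1382\,\varepsilon|H^*|$, which completes the proof. □

## 5 Degree Products

We now allow any $\lambda\ge1$ and put $N=\lfloor\lambda^2\rfloor$. For $N=1$, the following algorithm computes a maximal matching.

**Algorithm 2.** DEGREE PRODUCT LOCAL SEARCH

> **Input:** $G=(V,E)$ and $1\le\lambda<\lambda_1(G)$.
>
> $H\leftarrow(V,\emptyset)$
>
> **while** one of the following steps is possible, with degrees taken in the current $H$, **do** it:
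>
> - delete an edge $uv\in H$ with $d_ud_v>N$;
> - add an edge $uv\in E\setminus H$ with $(d_u+1)(d_v+1)\le N$.
>
> **return** $H$

**Theorem 4.** *(Factor two) For every $\lambda\ge1$, Algorithm 2 is a polynomial-time $2$-approximation algorithm for MSSP.*

*Proof. Running time.* Each step multiplies $(N+\frac12)^{|H|}/\prod_vd_v!$ by at least $1+1/(2N+1)$. This quantity starts at $1$ and never exceeds $(N+\frac12)^m$. So there are $O(mN\log(N+1))$ steps, and $N<n^2$.

*Feasibility.* The output satisfies
$$d_ud_v\le\lambda^2\ \text{ for }uv\in H,\qquad(d_u+1)(d_v+1)>\lambda^2\ \text{ for }uv\in E\setminus H.\tag{14}$$
The first condition gives $\sum_{u\in\Gamma(v)}\sqrt{d_u}\le\lambda\sqrt{d_v}$, so $\lambda_1(H)\le\lambda$ by Property 2.

*An upper bound on the optimum.* All degrees of $H$ are at most $N$. Call a node $v$ *full* if $d_v=N$. Call a node with $1\le d_v<N$ *low* if $d_v\le\lambda-1$, and *high* otherwise. Low or high nodes exist only if $N\ge2$, and then we put $\kappa=\lambda/(\lambda-1)$. For a high node, let
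$$k_v=\Big\lfloor\frac{\lambda^2}{d_v+1}\Big\rfloor\ge1,\qquad\ell_v=\min\{k_v,\lambda-1\}.$$
Define
$$z_v=\begin{cases}\kappa d_v&\text{if $v$ is low},\\ \lambda(\lambda-1)/\ell_v&\text{if $v$ is high},\\0&\text{otherwise.}\end{cases}$$
Every high node has $z_v\ge\lambda$.

By Property 1, at most $\sum_{v\text{ full}}d_v$ edges of $H^*$ have a full end. Let $H^\circ$ consist of the other edges of $H^*$, and consider an edge $uv\in H^\circ\setminus H$. By (14), neither end is isolated in $H$, since the other end would then be full. Also by (14), the two ends are not both low. If both are high, then $z_uz_v\ge\lambda^2$. If $u$ is high and $v$ is low, then (14) gives $d_v+1>k_u$. So $d_v\ge\ell_u$, and again $z_uz_v=\lambda^2d_v/\ell_u\ge\lambda^2$.

Now apply (1) to $H^\circ$ with $y_v=\sqrt{z_v}$. We have just shown that the edges outside $H$ contribute nonpositive terms. Put $r_v=z_v/d_v$ for low and high nodes, and $r_v=2$ for full nodes. Adding back the edges of $H^*$ with a full end, we obtain
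$$|H^*|\le\sum_{uv\in H}\Big(\frac{r_u+r_v}{2}+\xi_{uv}\Big),\tag{15}$$
where $\xi_{uv}=0$ if $u$ or $v$ is full, and $\xi_{uv}=(1-\sqrt{z_uz_v}/\lambda)_+$ otherwise.

*Each term of (15) is at most $2$.* If there is a low node $v$, then $\lambda\ge2$ and $r_v=\kappa\le2$. We claim that every high node satisfies
$$r_v\le\min\{2,\ 1+1/\ell_v\}.\tag{16}$$
If $\ell_v=\lambda-1$, then $r_v=\lambda/d_v$, and (16) follows from $d_v>\lambda-1$ and $d_v\ge1$. If $\ell_v=k_v$, we use $\lambda^2<(k_v+1)(d_v+1)$ and $1+1/d_v<\kappa$ to get
$$r_v=\frac{\lambda^2}{\kappa k_vd_v}<\frac1\kappa\Big(1+\frac1{k_v}\Big)\Big(1+\frac1{d_v}\Big)<1+\frac1{k_v}\le2.$$

So every term with $\xi_{uv}=0$ is at most $2$. This covers the edges with a full end or with two high ends. Two cases with $\xi_{uv}>0$ remain.

If both ends are low, the term is at most $\kappa+1-\kappa/\lambda=2$.

If $u$ is high and $v$ is low, then $1\le\ell_u\le\lambda-1$. Hence $r_v=\kappa\le1+1/\ell_u$ and $z_uz_v\ge\lambda^2/\ell_u$. By (16), the term is at most $2+1/\ell_u-1/\sqrt{\ell_u}\le2$.

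Therefore $|H^*|\le2|H|$. □

*Proof of Theorem 1.* Run Algorithm 2 if $\lambda\le2800$, and Algorithm 1 otherwise. In the second case the ratio is at most $(1-1400/\lambda)^{-1}\le1+2800/\lambda<2$. □

## 6 Hardness of Approximation

A star with spectral radius $\lambda$ has about $\lambda^2$ leaves. If the leaves also lie in a graph of bounded degree, the star loses only $O(1)$ leaves when they are independent in that graph. It loses a fraction of order $1/\lambda$ when a constant proportion of them have a neighbor among the leaves. The reduction exploits this difference.

*Proof of Theorem 2.* Let $\gamma$ be the constant of Sect. 2.1, and put $c=\gamma/8$ and $\lambda_0=24/\gamma$. Fix a rational $\lambda\ge\lambda_0$, and suppose that MSSP with bound $\lambda$ has a polynomial-time $(1+c/\lambda)$-approximation algorithm.

Let $F$ be a graph of maximum degree at most $3$ on $\nu$ nodes, and let $\alpha=\alpha(F)$. Then $\alpha\ge\nu/4$ and $|F|\le6\alpha$. If $\nu<4\lambda^4$, we find a maximum independent set by exhaustive search. So we may assume $\alpha\ge\lambda^4$.

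*The reduction.* For $t=1,\dots,\nu$, form $G_t$ by adding to $F$ an independent set of $t$ new nodes, called *centers*, each joined to all nodes of $F$. This is a valid instance, since $\lambda_1(G_t)\ge\sqrt\nu>\lambda$. Run the algorithm on $G_t$ to get $H$. Let $S$ be the set of nodes of $F$ adjacent in $H$ to a center. Remove from $S$ one end of each edge of $F$ inside $S$, which leaves an independent set $U$ of $F$. Output the largest $U$ over all $t$.

We analyze the choice $t=\lfloor\alpha/k\rfloor\ge1$, where $k=\lfloor\lambda^2\rfloor-9$. Since $\lambda^2-10\le k\le\alpha/\lambda^2$, this choice satisfies
$$tk\ge\alpha(1-\lambda^{-2}),\qquad\lambda^2t\le\alpha(1+20\lambda^{-2}).\tag{17}$$

*A large feasible solution.* Choose $t$ disjoint sets of $k$ nodes within a maximum independent set of $F$. Join each set to its own center, and keep all edges of $F$. Give the value $\lambda-9/\lambda$ to the centers, $1$ to the chosen nodes, and $3/\lambda$ to the other nodes of $F$. The sum of the values over the neighbors of a node is then at most

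- $k\le\lambda(\lambda-9/\lambda)$ at a center,
- $(\lambda-9/\lambda)+3\cdot(3/\lambda)=\lambda$ at a chosen node,
- $3=\lambda\cdot(3/\lambda)$ at any other node.

By Property 2 this subgraph is feasible. Hence $|H|\ge(1-c/\lambda)(|F|+tk)$. Put $X=|H|-|F|$. Using (17) and $|F|+tk\le7\alpha$, we get
$$X\ge\alpha\big(1-\lambda^{-2}-7c/\lambda\big).\tag{18}$$

*The size of $U$.* For a node $v$ of $F$, let $j_v$ be the number of centers adjacent to $v$ in $H$, and put $J=\sum_vj_v$. Let $s$ be the number of edges of $F$ missing from $H$, and let $e$ be the number of edges of $H$ inside $S$. Then $X=J-s$ and $|U|\ge|S|-e-s$.

Take $y=\lambda$ at the centers and $y_v=j_v$ at the nodes of $F$. The inequality $y^TA_Hy\le\lambda\|y\|^2$ simplifies to
$$\lambda^2t\ge\sum_vj_v^2+\frac2\lambda\sum_{uv\in H\cap F}j_uj_v.$$
We have $j_v^2\ge2j_v-1$ on $S$, and $J\ge|S|$, and $2/\lambda\le1$. Therefore
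$$\lambda^2t\ge J+\frac2\lambda\big(J-|S|+e\big)\ge X+\frac2\lambda\big(X-|U|\big).$$
Combining this with (17) and (18),
$$\begin{aligned}|U|&\ge X-\frac\lambda2(\lambda^2t-X)\ge\alpha\Big(1-\frac1{\lambda^2}-\frac{7c}\lambda-\frac{21}{2\lambda}-\frac{7c}2\Big)\\&\ge\alpha\Big(1-4c-\frac{12}\lambda\Big)\ge(1-\gamma)\,\alpha.\end{aligned}$$
By the theorem of Alimonti and Kann, P = NP. □

## 7 Conclusion and Perspectives

MSSP has a deterministic $2$-approximation algorithm for all $\lambda$. Unless P = NP it has no polynomial-time approximation scheme, and for large $\lambda$ its best polynomial-time ratio is $1+\Theta(1/\lambda)$.

The constants in the upper and lower bounds are far apart. In particular, our bound for Algorithm 1 is better than $2$ only when $\lambda>2800$, and Theorem 2 says nothing about fixed $\lambda<\lambda_0$. It would be interesting to determine the best ratio for small values such as $\lambda=2$. Our analysis also relies on all edges having the same value, and we leave the edge-weighted problem open.

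## References

1. Alimonti, P., Kann, V.: Hardness of approximating problems on cubic graphs. In: CIAC 1997. LNCS, vol. 1203. Springer (1997)
2. Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM J. Comput. **41**(6), 1704–1721 (2012)
3. Bazgan, C., Beaujean, P., Gourdin, É.: Relaxation and matrix randomized rounding for the maximum spectral subgraph problem. In: COCOA 2018. LNCS, vol. 11346, pp. 108–122. Springer (2018)
4. Berman, A., Zhang, X.-D.: On the spectral radius of graphs with cut vertices. J. Comb. Theory Ser. B **83**(2), 233–240 (2001)
5. Brouwer, A.E., Haemers, W.H.: Spectra of Graphs. Springer (2012)
6. Ganesh, A., Massoulié, L., Towsley, D.: The effect of network topology on the spread of epidemics. In: INFOCOM 2005, vol. 2, pp. 1455–1466 (2005)
7. Katz, L.: A new status index derived from sociometric analysis. Psychometrika **18**(1), 39–43 (1953)
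8. Khanna, S., Motwani, R., Sudan, M., Vazirani, U.: On syntactic versus computational views of approximability. SIAM J. Comput. **28**(1), 164–191 (1998)
9. Preciado, V.M., Zavlanos, M.M., Jadbabaie, A.: Spectral design of dynamic networks via local operations. arXiv:1112.0765 (2011)
10. Prakash, B.A., Chakrabarti, D., Faloutsos, M., Valler, N., Faloutsos, C.: Threshold conditions for arbitrary cascade models on arbitrary networks. In: ICDM 2011, pp. 537–546 (2011)
11. Saha, S., Adiga, A., Prakash, B.A., Vullikanti, A.K.S.: Approximation algorithms for reducing the spectral radius to control epidemic spread. In: SDM 2015, pp. 568–576 (2015)
12. Van Mieghem, P., et al.: Decreasing the spectral radius of a graph by link removals. Phys. Rev. E **84**(1), 016101 (2011)
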